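\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\KL}{\mathrm{KL}}

\title{Estimating Demand for Differentiated Products with an Unrestricted Distribution of High-Dimensional Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate demand from the shares of $n$ markets when products carry unobserved shocks and the distribution of the random coefficients on $L$ attributes is nonparametric. The numbers of attributes and of products may both be exponentially large. The average consumer cares about $s \leq L$ attributes, which may differ across consumers. With normal shocks, one pass over a convex criterion recovers the structural demand function in $l_1$-norm at the rate $(s\log L/n)^{1/4}$, up to logarithms. This needs no rank or completeness condition, and it covers both logit and pure characteristics models. With logit errors and iid shocks of unknown distribution, the same rate holds for the conditional distribution of the shares. With many products and an instrument for price, the rate improves to $(s\log L/n)^{1/2}$. Lower bounds show that neither exponent can be improved.
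\end{abstract}

\section{Introduction}

Images and descriptions of products are now routinely converted into long numerical vectors, and the markets that supply such data often have very many products. Consumers disagree about these attributes, and the researcher has little basis for a parametric description of how they disagree. We ask how many markets are needed to learn demand without such a description.

\cite{SK} extend the model of \citet[henceforth BLP]{BLP} to high-dimensional attributes that carry normal random coefficients through a fixed number of sparse indices. Their error bound grows quadratically in the number of products $J$. They leave open two cases: fully flexible random coefficients, and exponentially many products. We treat both, and we also drop the normality of the coefficients. Let $s$ be the average number of nonzero coefficients of a consumer, let $B$ bound the scale of the attributes and coefficients, and put $d = s\log(nLB)$. We measure the error by the $l_1$-norm of the whole share vector and prove the following.
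\begin{enumerate}
\item If the unobserved demand shocks are normal, the structural demand function can be estimated with error of order $\sqrt{\log(nJ)}\,(d/n)^{1/4}$. The attributes need not satisfy any identification condition, and shares may be zero. With logit errors and bounded shocks of any known distribution, the bound does not involve $J$ (theorem \ref{thm.main}).
\item With logit errors and bounded iid shocks of unknown distribution, the distribution of the shares given the attributes can be estimated with error $(d/n)^{1/4}$, for every $J$ (theorem \ref{thm.unknown}).
\item With logit errors and individual choice probabilities of order $1/J$, the shocks need only be bounded and independent with mean zero. Prices may depend on them arbitrarily, provided that the price coefficient is common and an instrument is available. The error is $(d/n)^{1/2} + (d/J)^{1/4}$ (theorem \ref{thm.iv}).
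\item The terms $(d/n)^{1/4}$ in the first result and $(d/n)^{1/2}$ in the third are necessary (theorem \ref{thm.lower}). The latter is necessary even for plain logit. With enough products, therefore, nonparametric heterogeneity costs nothing in the worst-case rate.
\end{enumerate}
Our target is demand in markets distributed like those in the sample. The distribution of the coefficients itself need not be identified. Our conditions on the shocks are stronger than the mean independence in \cite{SK}. In return, we need no restricted-eigenvalue condition and no lower bound on shares.

Earlier work handles either many attributes or flexible heterogeneity. \cite{GMMS} and \cite{Jin} allow high-dimensional attributes in the mean utility, with a fixed number of parameters for the random coefficients. \cite{BH} establish nonparametric identification, and \cite{Compiani}, \cite{Wang}, \cite{LST} and \cite{Monardo} propose nonparametric or semi-nonparametric estimators. As far as we know, the guarantees in this second group keep the number of attributes fixed and rest on completeness or rank conditions. \cite{FKRB} exploit the linearity of demand in the distribution of types, which gives a convex problem when there are no unobserved product shocks. Normal shocks are the specification of \cite{JMR}.

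Our main observation is that the problem remains convex in the distribution of types when unobserved shocks are present. We can then process the markets sequentially, and we never need the uniform convergence for which \cite{SK} use a contraction inequality. We borrow several tools. Share inversion \citep{Berry} is known to be a convex program \citep{CGS,Li}. Our criterion is a version of the semi-dual objective of optimal transport, which is used for identification under a known shock distribution by \cite{CCG} and \cite{CGHP}, and for estimating transport maps by \cite{HR}. We minimize it by exponential weights \citep{CL}, and the exponent $1/4$ is that of convex aggregation \citep{JN,Tsy03}. For many products we use the partially linear form of the log shares, as in \cite{LST}, and an inequality for the EM algorithm in the style of \cite{CT}.

Section 2 sets out the model and the estimator. Section 3 bounds its error. Section 4 treats many products with an instrument, and section 5 gives the lower bounds. Section 6 concludes, and the Appendix contains four elementary lemmas.

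\section{Demand estimation as a convex program}

\subsection{Model}

We observe $n \geq 6$ iid markets. Each has an outside good $j=0$ and products $j \in [J] \equiv \{1,\ldots,J\}$. A consumer of type $b = (b_0,b_1,\ldots,b_L)$ has the utility
\[
 u_j = x_j'b + \delta_j + b_0\epsilon_j, \qquad x_j'b \equiv \sum_{l \in [L]} x_{jl}b_l .
\]
The attributes $X = (x_{jl})$ are observed. The vector $\delta$ is common to all consumers in the market and is not observed. For the outside good, $x_0=0$ and $\delta_0=0$. Types have an unknown distribution $F_0$, the same in all markets. The vector $\epsilon$ is independent of the type and has a known joint distribution. The case $b_0 \equiv 0$ is the pure characteristics model of \cite{BP}. By the \emph{logit case} we mean that the $\epsilon_j$ are iid Type-I extreme value and that $b_0$ is fixed at $1$ for all types under consideration.

Let $k_b(X,\delta)$ be the vector of the $J+1$ choice probabilities of type $b$, with ties broken by a fixed rule. Demand under a distribution $F$ is
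\[
 \sigma(X,\delta;F) \equiv \int k_b(X,\delta)\,dF(b),
\]
and we observe the population shares $S = \sigma(X,\delta;F_0)$.

\begin{assumption}\label{ass.basic}
For known $s, B \geq 1$, we have $|x_{jl}| \leq B$,
\[
 \int \|b\|_\infty\,dF_0 \leq B, \qquad \int \#\{l \in [L] : b_l \neq 0\}\,dF_0 \leq s .
\]
Outside the logit case, we also have $E\|\epsilon\|_\infty \leq B$.
\end{assumption}

The bound $B$ enters only through $d \equiv s\log(nLB)$. One may take $s=L$, in which case there is no sparsity restriction. Even for small $s$, all $L$ coefficients can be random, because different consumers may care about different attributes. The sparse index coefficients of \cite{SK} are a special case.

We judge an estimate $F$ by
\[
 e(F) \equiv \|\sigma(X,\delta;F) - \sigma(X,\delta;F_0)\|_1,
\]
where $(X,\delta)$ is a new market independent of the sample. This compares the two structural functions at the same unobserved shocks. It bounds the error in the total share of every firm or segment at once.

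Throughout, $C$ and $c$ are positive constants, universal unless stated otherwise. Optimizers are selected measurably. We omit the argument $X$ when it is clear.

\subsection{Moment condition}

For $\zeta \in \mathbb{R}^{J+1}$, define the surplus of type $b$ and its average by
\[
 w_b(X,\zeta) \equiv E_\epsilon\Big[\max_j (x_j'b + \zeta_j + b_0\epsilon_j) - \max_j (x_j'b + b_0\epsilon_j)\Big],
 \qquad W_F \equiv \int w_b\,dF(b).
\]
Then $|w_b(\zeta)| \leq \|\zeta\|_\infty$. The function $W_F$ is linear in $F$ and convex in $\zeta$, and $\sigma(X,\zeta;F)$ is a subgradient of it at $\zeta$.

Given a reference distribution $Q_X$ for the shocks, put $\bar w_b(X) \equiv \int w_b(X,\zeta)\,dQ_X(\zeta)$. If $Q_X$ is the true distribution of $\delta$ given $X$, then
\begin{equation}\label{eq.moment}
 E[w_b(X,\delta) - \bar w_b(X)] = 0 \quad \text{for every type } b .
\end{equation}
In general, let $\Delta \equiv \sup_b |E[w_b(X,\delta) - \bar w_b(X)]|$ measure the failure of (\ref{eq.moment}).

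\begin{assumption}\label{ass.shock}
One of the following holds.
\begin{enumerate}
\item[(N)] The shocks $\delta_1,\ldots,\delta_J$ are iid $N(0,1)$ and independent of $X$, and $Q_X$ is their distribution. We set $M \equiv 1 + 2\sqrt{\log(nJ)}$.
\item[(L)] The logit case holds, $\|\delta\|_\infty \leq R$, and $Q_X$ is supported in $[-R,R]^{J+1}$. We set $M \equiv R+1$.
\end{enumerate}
\end{assumption}

The unit variance in (N) is a normalization: dividing utility by an unknown standard deviation only rescales $b$, including $b_0$. In (L), the shocks may be dependent across products.

An endogenous price with a random coefficient can be accommodated through a control variable \citep{JMR,PT}. Suppose that unobserved quality equals $\rho v_j + \delta_j$, where $v_j$ is a first-stage residual and $\delta$ satisfies assumption \ref{ass.shock}. We then list both the price and $v_j$ among the attributes. Section 4 gives a result that needs no first stage.

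\subsection{Convex problem and the estimator}

Consider the criterion
\[
 \mathcal{L}(F;X,S) \equiv \int \bar w_b(X)\,dF(b) + \max_{\|\zeta\|_\infty \leq M}\{S'\zeta - W_F(X,\zeta)\}.
\]
Without the constraint, the first-order condition of the inner problem is $\sigma(X,\zeta;F)=S$, the usual share inversion. The criterion is a maximum of affine functions of $F$, so it is convex. If $\hat\delta$ attains the maximum, then $b \mapsto \bar w_b - w_b(\hat\delta)$ is a subgradient. The constraint keeps this subgradient bounded by $2M$, however large the utilities or small the shares.

We place the types on a grid with mesh $h \equiv 1/(n(L+1)B)$. Let $\pi$ be the distribution on this grid under which the coordinates are independent, each equal to $hk$ with probability $1/(8Lk^2)$ for every integer $k \neq 0$, and equal to zero otherwise. In the logit case, $b_0$ stays at $1$. Set $F_1 \equiv \pi$ and $\eta \equiv \sqrt{d/n}/M$. For $i=1,\ldots,n$:
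\begin{enumerate}
\item Let $\hat\delta_i$ maximize $S_i'\zeta - W_{F_i}(X_i,\zeta)$ over $\|\zeta\|_\infty \leq M$.
\item Let $F_{i+1}(b) \propto F_i(b)\exp\{\eta[w_b(X_i,\hat\delta_i) - \bar w_b(X_i)]\}$.
\end{enumerate}
The estimator is $\hat F \equiv n^{-1}\sum_{i\in[n]} F_i$. Each market is inverted once, and weight moves toward the types who like the products whose sales look unexpectedly high.

\section{Bounds on the estimation error}

\subsection{Identifiability}

The next lemma takes the place of an identification assumption. If $F$ gets demand wrong, then the shocks recovered under $F$ differ detectably from the true shocks. The surplus difference $W_F - W_{F_0}$ is the test function that detects this.

\begin{lemma}\label{lemma.id}
Suppose that assumption \ref{ass.shock} holds. Fix a distribution $F$, let $\hat\delta$ maximize $S'\zeta - W_F(\zeta)$ over $\|\zeta\|_\infty \leq M$, and let $D \equiv W_F - W_{F_0}$. Then for every $t \in (0,1]$,
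\[
 t\,E[e(F)] \leq E[D(\delta) - D(\hat\delta)] + CKt^2 + C/n,
\]
where $K=M$ under (N) and $K=1$ under (L).
\end{lemma}

\begin{proof}
Since $S$ is a subgradient of $W_{F_0}$ at $\delta$, we have $W_{F_0}(\hat\delta) - W_{F_0}(\delta) \geq S'(\hat\delta-\delta)$. By the optimality of $\hat\delta$, every $\zeta$ with $\|\zeta\|_\infty\leq M$ therefore satisfies
\begin{equation}\label{eq.gap}
 D(\delta) - D(\hat\delta) \geq S'(\hat\delta-\delta) - W_F(\hat\delta) + W_F(\delta) \geq S'(\zeta-\delta) - W_F(\zeta) + W_F(\delta).
\end{equation}
Write $\sigma \equiv \sigma(X,\delta;F)$, let $v$ be the vector of signs of $S-\sigma$, and put
\[
 r \equiv W_F(\delta+tv) - W_F(\delta) - t\sigma'v \geq 0 .
\]
If $\|\delta\|_\infty \leq M-1$, we take $\zeta = \delta+tv$ in (\ref{eq.gap}) and get $D(\delta)-D(\hat\delta) \geq t\,e(F) - r$. Otherwise we take $\zeta=0$ and get $D(\delta)-D(\hat\delta) \geq -2\|\delta\|_\infty$. Since $e(F)\leq 2$,
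\[
 t\,E[e(F)] \leq E[D(\delta)-D(\hat\delta)] + E[r] + E\big[(2+2\|\delta\|_\infty)1\{\|\delta\|_\infty > M-1\}\big].
\]
The last term is zero under (L). Under (N), it is at most $8J\phi(M-1) \leq C/n$, where $\phi$ is the standard normal density.

It remains to bound $E[r]$. Under (L), type $b$ contributes
\[
 \log\sum_j k_{bj}(\delta)e^{tv_j} - t\sum_j k_{bj}(\delta)v_j \leq t^2/2
\]
to $r$, by Hoeffding's lemma. Under (N), consider one consumer $(b,\epsilon)$. If her two highest utilities at $\delta$ differ by more than $2t$, adding $tv$ does not change her choice, and she contributes zero. Otherwise she contributes at most $2t$. This event does not involve $v$, and by lemma \ref{lemma.ties} its probability given $(X,b,\epsilon)$ is at most $CMt$. Hence $E[r] \leq CMt^2$.
\end{proof}

\subsection{Error rate}

\begin{theorem}\label{thm.main}
Suppose that assumptions \ref{ass.basic} and \ref{ass.shock} hold. Under (N),
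\[
 E[e(\hat F)] \leq C\sqrt{\log(nJ)}\left(\frac{d}{n}\right)^{1/4}.
\]
Under (L),
\[
 E[e(\hat F)] \leq C\sqrt{R+1}\left(\frac{d}{n}\right)^{1/4} + C\sqrt{\Delta}.
\]
\end{theorem}

\begin{proof}
Put $g_i(b) \equiv \bar w_b(X_i) - w_b(X_i,\hat\delta_i)$ and $Z_i \equiv \int e^{-\eta g_i}dF_i$. In both cases $\int\|\zeta\|_\infty dQ_X \leq M$, so $|g_i| \leq 2M$. Hoeffding's lemma gives
\[
 \log Z_i \leq -\eta\int g_i\,dF_i + 2\eta^2M^2 .
\]
For every grid point $b$, we have $\pi(b)\prod_i (e^{-\eta g_i(b)}/Z_i) = F_{n+1}(b) \leq 1$. Taking logarithms,
\[
 \frac1n\sum_{i}\Big(\int g_i\,dF_i - g_i(b)\Big) \leq \frac{\log(1/\pi(b))}{\eta n} + 2\eta M^2 .
\]
We evaluate this at the rounded type $b^*$ of lemma \ref{lemma.grid} and integrate over $b \sim F_0$. That lemma gives $|g_i(b^*) - g_i(b)| \leq 4/n$ and $\int\log(1/\pi(b^*))\,dF_0 \leq Cd$. Therefore, for every sample,
\begin{equation}\label{eq.regret}
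 \frac1n\sum_i \int g_i\,d(F_i - F_0) \leq CM\sqrt{d/n}.
\end{equation}

Let $D_i \equiv W_{F_i}(X_i,\cdot) - W_{F_0}(X_i,\cdot)$. Then
\[
 D_i(\delta_i) - D_i(\hat\delta_i) = \int g_i\,d(F_i-F_0) + \int [w_b(X_i,\delta_i) - \bar w_b(X_i)]\,d(F_i-F_0)(b).
\]
The distribution $F_i$ depends only on earlier markets, so it is independent of market $i$. Hence the last integral has expectation at most $2\Delta$, and lemma \ref{lemma.id} applies conditionally on $F_i$. Demand is linear in $F$, so $e(\hat F) \leq n^{-1}\sum_i e(F_i)$. Together with (\ref{eq.regret}), this gives
\[
 E[e(\hat F)] \leq C(A/t + Kt), \qquad A \equiv M\sqrt{d/n} + \Delta,
\]
for every $t\in(0,1]$. If $A \leq K$, we take $t = \sqrt{A/K}$ and obtain $E[e(\hat F)]\leq C\sqrt{AK}$. If $A>K$, the same bound follows from $e(\hat F)\leq2$. Finally, $\Delta=0$ under (N).
\end{proof}

\begin{remark}
The theorem also covers substitution after a change in quality or price. Under (N), shift the mean utilities of the products by a vector $v(X)$ with $\|v\|_2\leq\rho$. The likelihood ratio of $\delta+v$ to $\delta$ has second moment at most $e^{\rho^2}$. By the Cauchy--Schwarz inequality, the expected error at $(X,\delta+v)$ is at most $(2e^{\rho^2}E[e(\hat F)])^{1/2}$. This holds even if $X$ never varies across markets. In that design some restriction on the shocks is indispensable, since in the logit case every $F$ fits the data with suitable shocks.
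\end{remark}

\begin{remark}
The class of demand functions is far too large for a bound based on its covering number. Take $L=2$ and $b_0=0$, and space the products equally on the unit circle. Under (N), a consumer with coefficients $J^3x_j$ buys product $j$ with probability tending to one. Mixing these consumers approximates any distribution over the products. The class therefore contains $e^{cJ}$ demand functions at constant distance from one another, although $d$ is only of order $\log(nJ)$.
\end{remark}

\subsection{Unknown distribution of the shocks}

If the distribution of the shocks is unknown, the structural function need not be identified. We can still estimate the distribution of the data. In the logit case, let $P^{F,q}_X$ be the distribution of $\sigma(X,\delta;F)$ given $X$ when $\delta_1,\ldots,\delta_J$ are iid with distribution $q$. Let $\mathcal{W}$ be the Wasserstein-1 distance on the simplex with the $l_1$-norm. For two pairs $\theta=(F,q)$ and $\theta'=(F',q')$, put
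\[
 \mathcal{D}(\theta,\theta') \equiv E_X\big[\mathcal{W}(P_X^{\theta},P_X^{\theta'})\big].
\]

\begin{theorem}\label{thm.unknown}
Suppose that assumption \ref{ass.basic} and the logit case hold. Let $\delta_1,\ldots,\delta_J$ be iid and independent of $X$, with an unknown distribution $q_0$ on $[-R,R]$. Then there is an estimator $\hat\theta$ of $\theta_0 \equiv (F_0,q_0)$ such that
\[
 E[\mathcal{D}(\hat\theta,\theta_0)] \leq C(d/n)^{1/4},
\]
where $C$ depends only on $R$.
\end{theorem}

\begin{proof}
Let $N \equiv \lceil\sqrt n\rceil$. Let $\mathcal{Q}$ consist of the distributions on $N+1$ equally spaced points of $[-R,R]$ whose probabilities are multiples of $1/N$. Then $|\mathcal{Q}| = \binom{2N}{N} \leq 4^N$. Rounding the quantile function of $q_0$ gives some $q^*\in\mathcal{Q}$ and a coupling of $\delta_j\sim q_0$ with $\delta_j^*\sim q^*$ such that $E|\delta_j-\delta_j^*| \leq 4R/N$. We take these pairs iid across $j$ and independent of $X$. By lemma \ref{lemma.logit} with $\zeta''=0$, every type satisfies
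\[
 E|w_b(\delta) - w_b(\delta^*)| + E\|k_b(\delta) - k_b(\delta^*)\|_1 \leq C/\sqrt n .
\]
For each $q\in\mathcal{Q}$, we run the estimator of section 2.3 on the first half of the markets with iid reference shocks from $q$. This gives a set $\Theta$ of candidates $(\hat F_q,q)$. By the last display and theorem \ref{thm.main}, the candidate $\theta^* \equiv (\hat F_{q^*},q^*)$ has $E[\mathcal{D}(\theta^*,\theta_0)] \leq C(d/n)^{1/4}$.

We select a candidate by minimum distance, following \cite{Yat}. For each pair of candidates, Kantorovich duality gives a 1-Lipschitz function $f(X,\cdot)$ with values in $[0,2]$ that attains their Wasserstein distance at $X$. Let $\mathcal{F}$ collect these functions, and put
\[
 T(\theta) \equiv \max_{f\in\mathcal{F}}\Big|E\Big[\int f(X,\cdot)\,dP^\theta_X - f(X,S)\Big]\Big|,
\]
with the expectation taken over a new market. Then $T(\theta)\leq\mathcal{D}(\theta,\theta_0)$ and $\mathcal{D}(\theta,\theta^*)\leq T(\theta)+T(\theta^*)$ for $\theta\in\Theta$. Let $\hat\theta$ minimize over $\Theta$ the sample analogue $\hat T$ computed on the second half of the markets. The triangle inequality gives
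\[
 \mathcal{D}(\hat\theta,\theta_0) \leq 3\mathcal{D}(\theta^*,\theta_0) + 2\max_{\theta\in\Theta}|\hat T(\theta)-T(\theta)|.
\]
The last maximum involves at most $|\mathcal{Q}|^3$ averages of bounded iid variables. By Hoeffding's inequality, its expectation is at most $C\sqrt{N/n}\leq Cn^{-1/4}$.
\end{proof}

\section{Many products and endogenous prices}

We now consider the logit case with
\[
 \delta_j = \xi_j - \alpha p_j .
\]
Here $\xi_j$ is unobserved quality, $p_j$ is an observed price that is not part of $X$, and $\alpha$ is unknown. We also observe an instrument $z_j$, such as a centered cost shifter. All three variables are zero for the outside good.

\begin{assumption}\label{ass.iv}
The logit case holds, and $|\alpha|$, $|p_j|$, $|\xi_j|$ and $|z_j|$ are at most a known $R$. In addition:
\begin{enumerate}
\item Given $X$, the $\xi_j$ are independent with mean zero.
\item Given $(X,\xi)$, the $z_j$ are independent with mean zero.
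\item For some $\kappa>0$, the function $\psi(a)\equiv E[\sum_j z_jS_je^{ap_j}]$ satisfies $|\psi(a)-\psi(\alpha)|\geq\kappa|a-\alpha|$ for all $|a|\leq R$.
\end{enumerate}
\end{assumption}

The third condition is the relevance of the instrument for the scalar $\alpha$. Subject to it and to boundedness, prices may depend on all attributes, shocks and instruments in any way. In this section, constants may depend on $R$ and $\kappa$.

Write $k^0_b \equiv k_b(X,0)$, and define the concentration of individual choices by
\[
 H_b \equiv \sum_{j\in[J]}(k^0_{bj})^2, \qquad H \equiv E\int H_b\,dF_0 .
\]
We have $H=O(1/J)$ if individual choice probabilities are of order $1/J$, as assumed in the appendix of \cite{SK}. The same holds for normal coefficients when the $x_j'b$ have bounded means and variances. Indeed, Jensen's inequality gives $H_b\leq J^{-2}\sum_{j\in[J]}e^{2(x_j-\bar x)'b}$, where $\bar x$ is the average of $x_1,\ldots,x_J$.

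Our starting point is the identity
\begin{equation}\label{eq.mu}
 S_j = e^{\delta_j}\mu_j, \qquad \mu \equiv \int a_b\,k^0_b\,dF_0(b), \qquad a_b \equiv \Big(\sum_{j=0}^J k^0_{bj}e^{\delta_j}\Big)^{-1} \leq C .
\end{equation}
The weights $a_b$ are endogenous, but the vectors $k^0_b$ are exogenous. We fit $\mu$ with a loss in which the shocks enter linearly, so that it suffices to control $\xi'k^0_b$ one type at a time.

Let $\varphi(m,y)\equiv m\log(m/y)-m+y$ and $R_1\equiv R+R^2+1$. For a finite nonnegative measure $\nu$ on the grid, put
\[
 m(\nu)\equiv\int k^0_b\,d\nu, \qquad \mathrm{pen}(\nu)\equiv\int\lambda_b\,d\nu, \qquad \lambda_b\equiv R\sqrt{2H_b\log(n/\pi(b))}.
\]
Set $F_1\equiv\pi$. For $i=1,\ldots,n$:
\begin{enumerate}
\item Let $\hat\alpha_i$ minimize $|\hat\psi_i(a)|$ over $|a|\leq R$, where $\hat\psi_i$ is the sample analogue of $\psi$ in the first $i$ markets.
\item In market $i$, let $\hat\nu$ solve to within $1/n$ the convex problem
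\[
 \min_\nu\ \sum_{j=0}^J\varphi\big(m_j(\nu),S_{ij}e^{\hat\alpha_ip_{ij}}\big)+\mathrm{pen}(\nu)
 \quad\text{subject to}\quad \max_j|\log(S_{ij}/m_j(\nu))|\leq R_1,
\]
and put $\hat\delta_{ij}\equiv\log(S_{ij}/m_j(\hat\nu))$.
\item Let $F_{i+1}(b)\equiv F_i(b)\rho_i(b)$, where
\[
 \rho_i(b)\equiv\sum_{j=0}^J S_{ij}\,\frac{k_{bj}(X_i,\hat\delta_i)}{\sigma_j(X_i,\hat\delta_i;F_i)} .
\]
\end{enumerate}
Each $F_i$ is a probability distribution because $\int\rho_i\,dF_i=1$. The estimator is $\tilde F\equiv n^{-1}\sum_{i\in[n]}F_i$. It uses neither $s$ nor $H$. Below we write $\|v\|_S^2\equiv\sum_jS_jv_j^2$.

\begin{lemma}\label{lemma.alpha}
Under assumption \ref{ass.iv}, $E(\hat\alpha_i-\alpha)^2\leq C(1/i+H)$.
\end{lemma}

\begin{proof}
By (\ref{eq.mu}) and the second condition of the assumption,
\[
 |\psi(\alpha)| \leq C\,E\int\Big|\sum_{j\in[J]} z_je^{\xi_j}k^0_{bj}\Big|\,dF_0 \leq C\sqrt H .
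\]
Let $U\equiv\sup_{|a|\leq R}|\hat\psi_i(a)-\psi(a)|$. Then
\[
 U\leq|\hat\psi_i(0)-\psi(0)|+\int_{-R}^R|\hat\psi_i'(a)-\psi'(a)|\,da .
\]
Each difference on the right is a centered average of $i$ bounded iid variables, so $E[U^2]\leq C/i$. By the definition of $\hat\alpha_i$, we have $\kappa|\hat\alpha_i-\alpha|\leq|\psi(\hat\alpha_i)|+|\psi(\alpha)|\leq2U+2|\psi(\alpha)|$.
\end{proof}

\begin{lemma}\label{lemma.shock}
Under assumptions \ref{ass.basic} and \ref{ass.iv}, the problem in step 2 is feasible, and
\[
 E\|\hat\delta_i-\delta_i\|_{S_i}^2\leq C\big(1/i+\sqrt{dH}\big).
\]
\end{lemma}

\begin{proof}
We drop the index of the market. Let $\nu^*$ be the image of the measure $a_b\,dF_0(b)$ under the rounding $b\mapsto b^*$, and let $m^*\equiv m(\nu^*)$. By lemma \ref{lemma.grid}, $|\log(k^0_{b^*j}/k^0_{bj})|\leq2/n$, and hence $|\log(m^*_j/\mu_j)|\leq2/n$. So $\nu^*$ is feasible. The same lemma and the Cauchy--Schwarz inequality give
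\[
 E[\mathrm{pen}(\nu^*)]\leq C\sqrt{dH}.
\]

By Hoeffding's inequality given $X$, we have $P(|\xi'k^0_b|>\lambda_b)\leq2\pi(b)/n$ at each grid point. Hence, on an event of probability at least $1-2/n$,
\begin{equation}\label{eq.noise}
 |\xi'm(\nu)|\leq\mathrm{pen}(\nu)\quad\text{for all }\nu .
\end{equation}
This includes measures that depend on the prices and shocks.

Let $y_j\equiv S_je^{\hat\alpha_ip_j}$. Then $\log(y_j/m^*_j)=\xi_j+t_j$, where $|t_j|\leq t\equiv R|\hat\alpha_i-\alpha|+2/n$. For $\hat m\equiv m(\hat\nu)$, direct calculation gives
\[
 \varphi(\hat m_j,y_j)-\varphi(m^*_j,y_j)=\varphi(\hat m_j,m^*_j)-(\hat m_j-m^*_j)(\xi_j+t_j).
\]
We sum over $j$ and use the near optimality of $\hat\nu$. On the event (\ref{eq.noise}), this yields
\[
 \sum_j\varphi(\hat m_j,m^*_j)\leq2\,\mathrm{pen}(\nu^*)+t\|\hat m-m^*\|_1+1/n .
\]
Put $V\equiv\|\log(\hat m/m^*)\|_S$. The ratios $\hat m_j/S_j$ and $m^*_j/S_j$ lie in $[e^{-R_1},e^{R_1}]$. Therefore the left side is at least $cV^2$, and $\|\hat m-m^*\|_1\leq CV$. It follows that $V^2\leq C(\mathrm{pen}(\nu^*)+t^2+1/n)$. Off the event, $V\leq2R_1$.

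Finally, $\hat\delta-\delta=\log(\mu/\hat m)$, so $\|\hat\delta-\delta\|_S\leq V+2/n$. The claim follows from lemma \ref{lemma.alpha} and $H\leq\sqrt{dH}$.
\end{proof}

\begin{theorem}\label{thm.iv}
Under assumptions \ref{ass.basic} and \ref{ass.iv},
\[
 E[e(\tilde F)^2]\leq C\Big(\frac dn+\sqrt{dH}\Big).
\]
In particular, if $H=O(1/J)$ and $J\geq n^2/d$, then $E[e(\tilde F)^2]=O(s\log(nLB)/n)$.
\end{theorem}

\begin{proof}
Write $\hat\sigma_i\equiv\sigma(X_i,\hat\delta_i;F_i)$ and $V_i\equiv\|\hat\delta_i-\delta_i\|_{S_i}$. For any type $b$, Jensen's inequality with the weights $k_{bj}(\delta_i)$ gives
\[
 \log\rho_i(b^*)\geq\sum_jk_{bj}(\delta_i)\log\frac{S_{ij}}{\hat\sigma_{ij}}-\KL\big(k_b(\delta_i)\,\|\,k_{b^*}(\hat\delta_i)\big).
\]
Rounding changes each utility by at most $1/n$. By lemma \ref{lemma.logit}, the divergence on the right is thus at most $C\sum_jk_{bj}(\delta_i)(\hat\delta_{ij}-\delta_{ij})^2+C/n^2$. Since $\int k_b(\delta_i)\,dF_0=S_i$, integration gives
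\[
 \int\log\rho_i(b^*)\,dF_0\geq\KL(S_i\|\hat\sigma_i)-CV_i^2-C/n^2 .
\]
We also have $\pi(b^*)\prod_i\rho_i(b^*)=F_{n+1}(b^*)\leq1$. Summing over $i$ and using lemma \ref{lemma.grid} and Pinsker's inequality, we obtain
\begin{equation}\label{eq.em}
 \sum_i\|S_i-\hat\sigma_i\|_1^2\leq Cd+C\sum_iV_i^2 .
\end{equation}

Next we replace the estimated shocks by the true ones. Lemma \ref{lemma.logit} with $\zeta''=\hat\delta_i$, integrated over $F_i$, gives
\[
 \|\sigma(X_i,\delta_i;F_i)-\hat\sigma_i\|_1\leq C\sum_j\hat\sigma_{ij}|\hat\delta_{ij}-\delta_{ij}|\leq CV_i+C\|S_i-\hat\sigma_i\|_1 .
\]
So (\ref{eq.em}) also holds with $\sigma(X_i,\delta_i;F_i)$ in place of $\hat\sigma_i$. Because $F_i$ is independent of market $i$, the expectation of the left side is then $\sum_iE[e(F_i)^2]$, which is at least $nE[e(\tilde F)^2]$ by convexity. Lemma \ref{lemma.shock} and $\sum_{i\leq n}1/i\leq Cd$ complete the proof.
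\end{proof}

\section{Lower bounds}

In this section an estimator may be any function of $(X,\delta)$ constructed from the sample. We write $\hat e$ for its $l_1$ error in a new market. The examples use $B=3$ and $L\geq n^2$, so that $d$ is of order $s\log L$.

\begin{theorem}\label{thm.lower}
Let $L\geq n^2$, and let $s\geq1$ be an integer with $s\log L\leq n$.
\begin{enumerate}
\item[(a)] For every estimator, there is a model satisfying assumptions \ref{ass.basic} and \ref{ass.shock}(N), with $J=1$, in which $E[\hat e]\geq c(s\log L/n)^{1/4}$.
\item[(b)] For every $J\geq2$ and every estimator, there is a plain logit model satisfying assumptions \ref{ass.basic} and \ref{ass.iv}, with $R=1$, $\kappa=1/2$ and $H\leq 8/J$, in which $E[\hat e^2]\geq c\,s\log L/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r\equiv\lfloor\frac14\log_2L\rfloor$. Then $r\geq c\log L$ and $sr\leq n$.

(a) Let $q\equiv\lceil\sqrt{n/(sr)}\rceil$. We index attributes by $(g,u,\omega)\in[s]\times[q]\times\{-1,1\}^r$. This uses $sq2^r\leq2nL^{1/4}\leq L$ attributes, and we set the others to zero. Each market draws $(g,t)$ uniformly from $[s]\times[r]$, together with independent uniform signs $\chi_1,\ldots,\chi_q$. In block $g$, attribute $(g,u,\omega)$ of the product equals $\chi_u\omega_t$. The attributes in all other blocks are zero. The errors are logit.

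For $\tau\in\{-1,1\}^{s\times q\times r}$, define $F_\tau$ as follows. In each block $g$, with probability $1/2$ the consumer draws $u$ uniformly and puts coefficient $1$ on the attribute $(g,u,\tau_{gu\cdot})$. Otherwise she puts a uniform random sign on a fixed attribute of the block. Every consumer has $s$ nonzero coefficients. In any market, a fraction $(1+f_\tau)/2$ of consumers has $x_1'b=1$ and the rest have $x_1'b=-1$, where
\[
 f_\tau\equiv\frac1{2q}\sum_{u\in[q]}\chi_u\tau_{gut}\in[-1/2,1/2].
\]
Changing one entry of $\tau$ changes $f_\tau$ by $1/q$ in a fraction $1/(sr)$ of the markets. By lemma \ref{lemma.kl}, the two distributions of the sample then have Kullback--Leibler divergence at most $Cn/(srq^2)\leq C$. Assouad's lemma \citep[Theorem 2.12]{Tsy09} implies that, for some $\tau$, any estimator of $\tau$ gets at least $c\,sqr$ entries wrong in expectation.

Suppose that $\tau$ and $\tau'$ differ in $N$ entries. Khintchine's inequality gives $E|\sum_{u\in A}\chi_u|\geq\sqrt{|A|/2}\geq|A|/\sqrt{2q}$ for $A\subset[q]$. The expected $l_1$ distance between the two demand functions is a constant multiple of $E|f_\tau-f_{\tau'}|$, and is therefore at least $cN/(srq^{3/2})$. Given an estimate of demand, estimate $\tau$ by the nearest model in this distance. By the triangle inequality, this at most doubles the error. Hence $E[\hat e]\geq cq^{-1/2}\geq c(sr/n)^{1/4}$ for some $\tau$.

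(b) We index attributes by $(g,\omega)\in[s]\times\{-1,1\}^r$. A market has the label $(g,t)\in[s]\times[r]$ with probability $1/n$ for each label. In such a market, attribute $(g,\omega)$ equals $\omega_t$ for the products $1\leq j\leq J/2$, and all other entries of $X$ are zero. With the remaining probability, $X=0$. Let $\xi=0$ and $\alpha=0$, and let $p_j=z_j$ be independent uniform signs. For $\tau\in\{-1,1\}^{s\times r}$, all consumers put coefficient $1$ on the attributes $(g,\tau_{g\cdot})$, $g\in[s]$.

Then $H\leq 8/J$ and $\psi(a)=E[1-S_0]\sinh a$ with $S_0\leq1/2$, so the assumptions hold. The entry $\tau_{gt}$ affects only markets labeled $(g,t)$, and there it changes the share vector by at least $c$. With probability $(1-1/n)^n\geq1/4$, the sample contains no such market. Averaging over uniform $\tau$, each label contributes at least $c/n$ to $E[\hat e^2]$. There are $sr$ labels.
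\end{proof}

\section{Conclusion}

Up to logarithms, the number of markets needed to learn demand is the number of attributes that an average consumer cares about. This requires neither an index structure nor a parametric distribution of the random coefficients. A large number of products costs at most a logarithmic factor. When individual choices are spread over many products, it improves the rate and removes the need to specify the distribution of the shocks.

Three problems remain. First, we allow a random coefficient on an endogenous price only through a control variable. Second, our programs are convex but range over a very large grid of types, and we do not claim a running time polynomial in $d$. Third, we have used population shares, whereas sampling error in the shares matters when products are numerous relative to consumers.

\appendix
\section{Supporting Lemmas}

\begin{lemma}\label{lemma.grid}
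Let $b^*$ be obtained by rounding the coordinates of $b$ toward zero to multiples of $h$, leaving $b_0=1$ unchanged in the logit case. Under assumption \ref{ass.basic},
\[
 |x_j'(b^*-b)|\leq\frac1n,\qquad\sup_\zeta|w_{b^*}(\zeta)-w_b(\zeta)|\leq\frac2n,\qquad\int\log\frac1{\pi(b^*)}\,dF_0\leq Cd .
\]
\end{lemma}

\begin{proof}
Rounding changes $x_j'b$ by at most $LhB$, and it changes an expected maximum of utilities by at most $(L+1)hB=1/n$. This proves the first two claims. Under $\pi$, each coordinate on the grid is zero with probability at least $1-1/(2L)\geq e^{-1/L}$. Zero coordinates remain zero after rounding, so
\[
 \log\frac1{\pi(b^*)}\leq2+\sum_{l:\,b_l\neq0}\big\{\log(8L)+2\log(1+|b_l|/h)\big\}.
\]
We apply $\log(1+y)\leq\log(1+A)+y/A$ with $A\equiv(L+1)B/h$. The integral of the right side is then at most $4+(s+1)\{\log(8L)+2\log(1+A)\}\leq Cd$.
\end{proof}

\begin{lemma}\label{lemma.ties}
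Let $\delta_0=0$, let $\delta_1,\ldots,\delta_J$ be iid $N(0,1)$, and fix $u\in\mathbb{R}^{J+1}$. The probability that the two largest entries of $u+\delta$ differ by at most $t$ is at most $3t(2+\sqrt{2\log J})$.
\end{lemma}

\begin{proof}
Let $\bar\Phi$ be the standard normal tail function and $a\equiv\sqrt{2\log J}$. The Mills ratio bound $\phi(y)\leq(1+\max\{y,0\})\bar\Phi(y)$, together with $\phi(y)\leq1/J$ for $y\geq a$, gives
\[
 \phi(y)\leq(1+a)\bar\Phi(y)+1/J\quad\text{for all }y .
\]
Given the other shocks, product $j$ is the best inside product when $\delta_j$ exceeds a threshold $T_j$, and $\sum_{j\in[J]}E[\bar\Phi(T_j)]=1$. On the event in question, the best inside product is within $t$ of the second best inside product or of the outside good. This confines its shock to a subset of $[T_j,\infty)$ of length at most $3t$, determined by the other shocks. The conditional probability of that set is at most $3t\{(1+a)\bar\Phi(T_j)+1/J\}$. We take expectations and sum over $j$.
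\end{proof}

\begin{lemma}\label{lemma.logit}
In the logit case, let $\zeta$, $\zeta'$ and $\zeta''$ have sup-norm at most $A$. For every $b$ and $X$,
\begin{align*}
 |w_b(\zeta)-w_b(\zeta')|+\|k_b(\zeta)-k_b(\zeta')\|_1&\leq3e^{4A}\sum_jk_{bj}(\zeta'')|\zeta_j-\zeta'_j|,\\
 \KL\big(k_b(\zeta)\,\|\,k_b(\zeta')\big)&\leq e^{4A}\sum_jk_{bj}(\zeta'')(\zeta_j-\zeta'_j)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $v\equiv\zeta'-\zeta$. On the segment from $\zeta$ to $\zeta'$, the choice probabilities satisfy $k_j\leq e^{4A}k_{bj}(\zeta'')$. Along the segment, the derivative of $w_b$ is $\bar v\equiv\sum_jk_jv_j$, and the derivative of $k_j$ is $k_j(v_j-\bar v)$. Integration gives the first inequality. The divergence equals the first-order Taylor remainder of $w_b$ at $\zeta$. The second derivative of $w_b$ along the segment is at most $\sum_jk_jv_j^2$, which gives the second inequality.
\end{proof}

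\begin{lemma}\label{lemma.kl}
Let $\Lambda$ be the logistic function and $\delta\sim N(0,1)$. For $|f|\leq1/2$, let $P_f$ be the distribution of
\[
 \frac{1+f}2\Lambda(\delta+1)+\frac{1-f}2\Lambda(\delta-1).
\]
Then $\KL(P_f\|P_g)\leq C(f-g)^2$ for $|f|,|g|\leq1/2$.
\end{lemma}

\begin{proof}
The log odds of this share equal
\[
 T_f(\delta)\equiv\delta+\log\frac{e^\delta+\cosh1+f\sinh1}{1+(\cosh1-f\sinh1)e^\delta}.
\]
The second term is bounded, as are its first and second derivatives in $(\delta,f)$. Since $\Lambda$ is $1/4$-Lipschitz, we also have $T_f'\geq1-\frac12\log\cosh1\geq3/4$. Hence $T_g^{-1}(T_f(\delta))=\delta+u(\delta)$, where $|u|+|u'|\leq C|f-g|$ and $1+u'\geq c$. A change of variables and Gaussian integration by parts give
\[
 \KL(P_f\|P_g)=E\big[\delta u+u^2/2-\log(1+u')\big]=E\big[u^2/2+u'-\log(1+u')\big]\leq C(f-g)^2 . \qedhere
\]
\end{proof}

\end{document}
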